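# The Price of Missing Vertex Data in Data-Driven Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** LMI-based data-driven predictive control has been developed for polytopic systems using data recorded at each vertex, and for Lur'e systems using the known signal that drives the nonlinearity. We study the cost of dropping this knowledge. We construct single-input plants of order $n$ with two vertices, in which only one row vector is unknown. Each plant is quadratically stabilizable with conditioning polynomial in $n$, and $n$ vertex samples determine it. Suppose instead that the scheduling is unmeasured and may depend on the state. Then every scheme, even a randomized one that can reset the state, needs $2^{\Omega(n)}$ noise-free samples in the worst case before its data are informative for stabilization. Without exponentially many prior samples, the closed-loop state grows by a factor $2^{2^{\Omega(n)}}$. For deterministic schemes, the same growth occurs in a Lur'e system with a time-invariant sector nonlinearity whose output is measured.

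Conversely, one controller, which is not computationally efficient, stabilizes all quadratically stabilizable polytopes with $m$ inputs, conditioning $\kappa$ and settling time $\tau$. The logarithm of its overshoot is at most $(\kappa\tau)^{O(d)}$, where $d=\min\{n+m,m\tau\}$. For large $\kappa$ and an unrestricted number of vertices, we prove the lower bound $\kappa^{\Omega(d)}$ for all deterministic controllers.

## 1. Introduction

Model predictive control (MPC) based on linear matrix inequalities (LMIs) handles constraints and model uncertainty in one convex program (Kothare et al. (1996)). For linear time-invariant plants, the model in this program can be replaced by a short record of measurements (Willems et al. (2005), van Waarde et al. (2020)). Noise and online updates can be included as well (Xie et al. (2024)).

Nguyen et al. (2023) carried the approach over to two classes of uncertain systems. For polytopic systems, they assume that a separate data set is available for every vertex. For Lur'e systems, they assume that the matrix $H$ feeding the nonlinearity is known. Both assumptions are strong, because an uncertain parameter usually cannot be held at its extreme values on request. One may hope that a somewhat longer experiment, or learning in closed loop, can replace them.

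Existing positive results use other prior knowledge. Rotulo et al. (2022) and Yu et al. (2023) require infrequent or slow variation. Xie et al. (2026) start from a robust gain computed from a known uncertainty set. Searching through candidate controllers stabilizes large classes of time-invariant plants (Mårtensson (1985), Fu and Barmish (1986), Shakouri et al. (2026)), but these results do not identify the best possible transient.

On the negative side, Chen and Hazan (2021) showed that controlling an unknown time-invariant plant has a start-up cost that is singly exponential in the dimension. Tsiamis et al. (2022) obtained exponential sample complexity for noisy, weakly controllable plants. Minasyan et al. (2021) proved regret lower bounds for time-varying plants. These results leave open the case of noise-free data from a well-conditioned polytope that has a common stabilizing gain.

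This paper gives three results for that case, with no limit on the rate of variation.

1. Two vertices and one input already force exponentially long experiments and a doubly exponential transient in the worst case (Theorem 1). The plant has Lur'e form, and $H$ is its only unknown matrix. The bound covers randomized schemes if the scheduling may depend on the state.
2. Given bounds on the conditioning and the decay rate, stabilization without vertex data is always possible, also under bounded disturbances (Theorem 2).
3. For deterministic controllers and general polytopes, the iterated logarithm of the best overshoot has exact order $\min\{n+m,m\tau\}\log\kappa$. This holds when $\kappa$ is large and $\tau$ is at most polynomial in $\kappa$ (Theorem 3).

Several proof ideas come from other areas. Answering queries as an average model would, so that nearly orthogonal alternatives stay hidden, is familiar from learning theory (Kearns (1998), Du et al. (2020), Lattimore et al. (2020)). Section 4 uses unfalsified control (Safonov and Tsao (1997)), voting over hypotheses (Littlestone (1988)) and a Gaussian margin argument (Langford and Shawe-Taylor (2002)). Section 5 adapts the combination locks of reinforcement learning (Koenig and Simmons (1993)). The main new step is to hide the stabilizing gain behind a single scalar sector constraint, for inputs of any amplitude.

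Section 2 states the problems. Section 3 treats two-vertex and Lur'e systems. Sections 4 and 5 prove the upper and lower bounds for general polytopes. Section 6 gives a numerical example, and Section 7 concludes.

## 2. Data informativity without vertex data

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $|x|_P=(x^\top Px)^{1/2}$. A superscript $+$ denotes the value at the next step. Consider

$$
x(k+1)=A(k)x(k)+B(k)u(k)+v(k),\qquad [A(k)\ B(k)]\in\Omega, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\Omega=\mathrm{Co}\{[A_1\ B_1],\dots,[A_\zeta\ B_\zeta]\}$. The state is measured exactly. The polytope $\Omega$ and the scheduling sequence $[A(k)\ B(k)]$ are unknown. The disturbance $v$ is zero except in Section 4.

A Lur'e system

$$
x^+=Ax+Bu+E\gamma(Hx),\qquad \gamma(z)\big(z-\gamma(z)\big)\ge0\quad\forall z\in\mathbb R, \tag{2}
$$

is a special case of (1), with the two vertices $[A\ B]$ and $[A+EH\ \ B]$.

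LMI-based designs look for a common gain and a quadratic Lyapunov function. We quantify their existence as follows.

**Definition 1.** Let $\kappa\ge2$ and $0<\rho<1$. The polytope $\Omega$ is *$(\kappa,\rho)$-stabilizable* if its elements have norm at most $\kappa$ and there are $K,P$ with

$$
\|K\|\le\kappa,\qquad I\preceq P\preceq\kappa^2I, \tag{3}
$$

such that $|(A_j+B_jK)x|_P\le\rho|x|_P$ for all $x$ and $j$.

By convexity, the last inequality then holds on all of $\Omega$. We call $\kappa$ the *conditioning*, and define the *settling time* and the *effective dimension* by

$$
\tau=\left\lceil\frac{\ln\kappa}{\ln(1/\rho)}\right\rceil,\qquad d=\min\{n+m,\ m\tau\}. \tag{4}
$$

A controller that knows $K$ achieves $|x(k)|\le\kappa\rho^k|x(0)|$.

A *sample* is a triple $(x,u,x^+)$. A polytope is *consistent* with a data set if each sample is explained by some element of the polytope. A gain $K$ *stabilizes* a polytope if $u=Kx$ gives $x(k)\to0$ for every initial state and scheduling sequence. The next definition follows van Waarde et al. (2020).

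**Definition 2.** Let $\Sigma$ be a known class of polytopes. A data set is *informative for stabilization* if one gain stabilizes every consistent member of $\Sigma$.

A *scheme with budget $(T_0,T_1)$* first performs $T_0$ experiments. In each, it chooses any state and input and observes the successor state. It then controls the plant for $T_1$ steps from a prescribed state $x(0)$. Its choices may depend on all earlier observations and, measurably, on a random seed. It is not limited in input amplitude or computation.

**Problem 1.** How many samples does a scheme need to obtain informative data?

**Problem 2.** Let $\Gamma^*(n,m,\kappa,\rho)$ be the infimum of all $\Gamma$ with the following property: some deterministic causal controller, without prior data, ensures $\sup_k|x(k)|\le\Gamma|x(0)|$ for all $(\kappa,\rho)$-stabilizable polytopes, scheduling sequences and initial states. How large is $\Gamma^*$?

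We use the following standard facts.

**Lemma 1.**

(a) (Hoeffding) For independent uniform signs $s_j$ and $t>0$, we have $\Pr\big(\sum_ja_js_j>t\big)\le\exp\big(-t^2/(2\sum_ja_j^2)\big)$.

(b) (Carathéodory) If $g$ is holomorphic on the open unit disc, $\operatorname{Re}g>0$ and $g(0)=1$, then $|g'(0)|\le2$.

(c) A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^j$ has at most $(1+2R/\delta)^j$ points. A maximal such subset is a $\delta$-net of the ball.

(d) A standard Gaussian vector $Z\in\mathbb R^m$ satisfies $\Pr(|Z|>\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$.

(e) (Šidák (1967)) Centered, jointly Gaussian variables $Y_i$ satisfy $\Pr(|Y_i|\le a_i\ \forall i)\ge\prod_i\Pr(|Y_i|\le a_i)$.

## 3. Two-vertex and Lur'e-type systems with a single input

Fix an integer $L\ge1$ and put $n=3L+4$ and $\eta=e^{-L/8}$. The state is $x=(p,q)$, with $p\in\mathbb R^{2L+2}$ and $q\in\mathbb R^{L+2}$. The known matrices $A,B,E$ in $x^+=Ax+Bu+Ew$ describe two delay lines,

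$$
p^+=(w,p_1,\dots,p_{2L+1}),\qquad q^+=(u,q_1,\dots,q_{L+1}). \tag{5}
$$

Thus $E$ is the first unit vector, and $w$ is visible in the next state. For $s\in\{-1,1\}^L$, define

$$
K_sx=\sum_{j=1}^Ls_jp_j,\qquad e_i=q_i-\sum_{j=1}^Ls_jp_{i+j}\quad(1\le i\le L+2),
$$

$$
H_sx=2400\Big(10\,e_{L+2}-\frac1L\sum_{i=1}^Ls_{L+1-i}\,e_i\Big). \tag{6}
$$

The model class $\Sigma$ consists of the segments

$$
\Omega_s=\mathrm{Co}\{[A\ B],\ [A+EH_s\ \ B]\},
$$

which correspond to $w=\theta H_sx$ with $\theta\in[0,1]$. Whatever $w$ is, (5) gives

$$
e_1^+=u-K_sx,\qquad e_{i+1}^+=e_i. \tag{7}
$$

So $e$ stores past deviations from the gain $K_s$. The first term in (6) detects an input that is too large. The second detects moderate inputs that are uncorrelated with $s$. In both situations, the sign of $H_sx$ is the same for almost all $s$. The plant can then amplify the state without disclosing $s$.

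To make this precise, let $N(x)=\max\{\|p\|_1,\|q\|_\infty\}$. Suppose that some $\chi\in\{-1,1\}$ satisfies

$$
\chi H_sx>200\,N(x) \tag{8}
$$

for at least a fraction $1-\eta$ of all $s$. Then let $\chi(x)$ be this sign, taking $+1$ if both signs qualify. Otherwise let $\chi(x)=0$. The *reference plant* is (5) with

$$
w=f(x):=200\,\chi(x)N(x).
$$

It does not depend on $s$.

We say that $x$ *exposes* $s$ if $\chi(x)\ne0$ and (8) fails for $\chi=\chi(x)$. By construction,

$$
\text{each state exposes at most a fraction }\eta\text{ of all }s. \tag{9}
$$

Let $\mathcal P_s$ be the plant (5) with $w=0$ at states that expose $s$, and $w=f(x)$ elsewhere. By (8), it satisfies $w=\theta_s(x)H_sx$ with $\theta_s(x)\in[0,1]$. Hence $\mathcal P_s$ is the polytope $\Omega_s$ under a fixed state-dependent scheduling rule.

We first show that no input sequence stabilizes the reference plant.

**Lemma 2.** Let $x(0)=\ell_0E$ with $\ell_0>0$. For every input sequence and every $k\ge0$, the reference plant satisfies

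$$
\|x(k)\|_\infty\ge(3/2)^{\lfloor k/(L+2)\rfloor}\ell_0. \tag{10}
$$

**Proof.** Call a state *marked at level* $\ell>0$ if one of the following holds:

- **(P)** $|p_1|=\ell$, $\ \sum_{i\ge2}|p_i|\le\ell/200$, $\ \max_{i\ge2}|q_i|\le\ell/200$ and $|q_1|\le3\ell/2$.
- **(Q)** $|q_1|=\ell$ and $\|p\|_1\le3\ell/4$.

If $w(k)\ne0$, then $x(k+1)$ is marked at a level of at least $\ell=|w(k)|=200N(x(k))$. Indeed, the first three conditions of (P) hold. If the fourth fails, then $\|p\|_1\le1.005\,\ell\le\frac34|q_1|$, so (Q) holds at level $|q_1|$.

Now let $x(t)$ be marked at level $\ell$. The entry of modulus $\ell$ stays in its delay line for at least $L+1$ further steps, so

$$
N(x(k))\ge\|x(k)\|_\infty\ge\ell\qquad(t\le k\le t+L+1). \tag{11}
$$

We claim that one of $x(t+1),\dots,x(t+L+2)$ is marked at a level of at least $3\ell/2$. Suppose not. Then (11) and the observation above force

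$$
w(k)=0\qquad(t\le k\le t+L+1). \tag{12}
$$

Consequently $\|p(k+1)\|_1\le\|p(t)\|_1\le1.005\,\ell$ for these $k$. This forces $|u(k)|<3\ell/2$, since otherwise $x(k+1)$ would satisfy (Q) at level $|u(k)|$.

*Case (P).* Consider $x=x(t+L)$, and write $p_{L+1}=\chi\ell$ with $\chi=\pm1$. The moduli of the other entries of $p$ sum to at most $\ell/200$. Moreover, $|q_{L+2}|\le\ell/200$ and $N(x)\le3\ell/2$. Therefore

$$
|e_{L+2}|\le\frac{\ell}{100},\qquad \big|e_i-q_i+s_{L+1-i}\chi\ell\big|\le\frac{\ell}{200}\quad(1\le i\le L).
$$

Substitution in (6) gives

$$
\frac{\chi H_sx}{2400}\ge0.895\,\ell-\frac{\chi}{L}\sum_{i=1}^Ls_{L+1-i}q_i .
$$

Since $|q_i|\le3\ell/2$, Lemma 1(a) shows that the subtracted term exceeds $3\ell/4$ for at most a fraction $e^{-L/8}$ of all $s$. For all other $s$,

$$
\chi H_sx\ge348\,\ell>300\,\ell\ge200N(x).
$$

Thus $f(x)\ne0$, contradicting (12).

*Case (Q).* Consider $x=x(t+L+1)$, and write $q_{L+2}=\chi\ell$. We have $\|p\|_1\le3\ell/4$ and $N(x)\le3\ell/2$. For every $s$, it follows that $\chi e_{L+2}\ge\ell/4$ and $|e_i|\le9\ell/4$. Hence $\chi H_sx\ge600\,\ell>200N(x)$, again contradicting (12).

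This proves the claim. The initial state satisfies (P) at level $\ell_0$. We therefore obtain marked times $0=t_0<t_1<\cdots$ with gaps of at most $L+2$ and levels of at least $(3/2)^j\ell_0$. If $t_j\le k<t_{j+1}$, then $j\ge\lfloor k/(L+2)\rfloor$, and (11) yields (10). ∎

The next lemma places no restriction on the size of the gain or on the type of Lyapunov function.

**Lemma 3.** Any gain $K$ stabilizes $\Omega_s$ for at most a fraction $\eta$ of all $s$.

**Proof.** We may assume that $A_K=A+BK$ is Schur stable, since otherwise $K$ stabilizes no $\Omega_s$. Apply $u=Kx$ to the reference plant from $x(0)=E$. The trajectory is unbounded by Lemma 2, so there is a first time $k$ with $f(x(k))\ne0$. Then $x(k)=A_K^kE$ and $N(x(k))\ge1$. Every $s$ that this state does not expose satisfies

$$
|H_sA_K^kE|>200. \tag{13}
$$

Suppose that $K$ stabilizes $\Omega_s$. Consider the periodic scheduling that equals zero for $k$ steps and $\theta\in[0,1]$ for one step. Its monodromy matrix $A_K^{k+1}+\theta EH_sA_K^k$ is Schur stable. Put

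$$
G(z)=zH_sA_K^k\big(I-zA_K^{k+1}\big)^{-1}E .
$$

The rank-one determinant formula gives $1-\theta G(z)\ne0$ for $|z|<1$ and $\theta\in[0,1]$. Thus $G$ omits $[1,\infty)$, and the principal root $\sqrt{1-G}$ has positive real part. Lemma 1(b) gives $|H_sA_K^kE|=|G'(0)|\le4$. By (13), the state $x(k)$ exposes $s$. Now apply (9). ∎

We can now state the main result.

**Theorem 1.** Let $\kappa=15000\,n^{5/2}$ and $\rho=2^{-1/(2n)}$.

(i) Every $\Omega_s$ is $(\kappa,\rho)$-stabilizable with the gain $K_s$. This remains true if $H_s$ is replaced by a sufficiently close row $H$. Any $n$ samples taken at the vertex $\theta=1$, from linearly independent states, determine $s$.

(ii) Let $x(0)=\ell_0E$ with $\ell_0>0$. Consider any scheme with budget $(T_0,T_1)$ such that $T=T_0+T_1<e^{L/8}-1$. There is an $s$ such that, on the plant $\mathcal P_s$, both of the following hold with probability at least $1-Te^{-L/8}$:

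- The $T$ samples are not informative for stabilization.
- The closed-loop state satisfies (10) for $0\le k\le T_1$.

(iii) If the scheme in (ii) is deterministic, then the same samples, and hence (10), are also produced by a $(\kappa,\rho)$-stabilizable Lur'e system (2). This system has the matrices $A,B,E$ of (5) and a continuous, time-invariant nonlinearity.

**Proof.** (i) Put $r=2^{-1/n}$, $b=26400$ and $a=6nb^2$. By (6), $|w|\le|H_sx|\le b|e|$. Consider

$$
V=\sum_{i=1}^{2L+2}r^{2i}p_i^2+a\sum_{i=1}^{L+2}r^{4i}e_i^2 .
$$

All powers of $r$ in this expression are at least $r^{2n}=1/4$. Also, $1-r^2=1-4^{-1/n}\ge3/(4n)$. For $u=K_sx$, equations (5) and (7) give

$$
V^+-r^2V\le r^2\Big(w^2-a(1-r^2)\sum_ir^{4i}e_i^2\Big)\le r^2\Big(b^2-\frac98b^2\Big)|e|^2\le0 .
$$

The matrix mapping $p$ to $q-e$ has absolute row and column sums of at most $L$. Hence the map $(p,q)\mapsto(p,e)$ and its inverse have norm at most $L+1\le n/3$. The matrix of $V$ therefore has condition number at most $4a(n/3)^4<\kappa^2$, and a multiple of it satisfies (3).

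Furthermore, $\|K_s\|=\sqrt L$, and the vertices have norm at most $1+bn/3<\kappa$. Since $r<\rho$, all requirements of Definition 1 survive a small change of $H_s$.

Finally, a sample at $\theta=1$ reveals $w=H_sx$. So $n$ independent states determine $H_s$, whose coefficient of $q_i$ is $-2400\,s_{L+1-i}/L$ for $i\le L$.

(ii) Fix the seed and run the scheme on the reference plant. This run does not depend on $s$. By (9), the $T$ states from which its samples start expose at most a fraction $T\eta$ of all $s$. For every other $s$, induction on the samples shows that the run on $\mathcal P_s$ is identical. Averaging over the seed and over $s$, we find one $s$ for which the two runs coincide with probability at least $1-T\eta$.

The reference run satisfies (10) by Lemma 2. Its data are consistent with at least a fraction $1-T\eta>\eta$ of the polytopes $\Omega_s$. By Lemma 3, no gain stabilizes all of them.

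(iii) Let $\mathcal X$ be the finite set of states from which the samples of the reference run start. Choose an $s$ that none of them exposes. Inequality (8) is strict. We can therefore choose a row $H$ near $H_s$ with three properties:

- Part (i) applies to $H$.
- For every $x\in\mathcal X$, the value $f(x)$ lies between $0$ and $Hx$.
- $H$ is injective on $\mathcal X\cup\{0\}$.

The last property excludes only finitely many hyperplanes. Let $\gamma$ interpolate linearly between the nodes $(0,0)$ and $(Hx,f(x))$, $x\in\mathcal X$, and let it be constant beyond the extreme nodes. Each half of the sector is convex, so $\gamma$ satisfies (2). Since $\gamma(Hx)=f(x)$ on $\mathcal X$, the scheme reproduces the reference run. ∎

**Remark 1.** For large $L$, take $T_0=T_1=\lfloor e^{L/16}\rfloor$. Then the state grows by $2^{2^{\Omega(n)}}$ with probability at least $1-2e^{-L/16}$, despite exponentially many prior experiments. Under $K_s$, in contrast, the initial state $\ell_0E$ gives $e\equiv0$ and $w\equiv0$. The constraints $\|x\|_\infty\le1$ and $|u|\le1$ then hold for every $\ell_0\le1$. A scheme with the above budget can guarantee them only if $\ell_0$ is doubly exponentially small.

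**Remark 2.** For a deterministic scheme, the scheduling in (ii) can be recorded in advance and replayed as an exogenous signal. For a randomized scheme, the proof uses its dependence on the state. The nonlinearity in (iii) depends on the scheme, and no uniform bound on its slope is claimed.

## 4. Robust data-driven control of linear parameter-varying systems without vertex data

We now show that the cost is always finite and at most doubly exponential. The controller knows $n,m,\kappa,\rho$. It knows neither the number of vertices nor a bound on the disturbance.

**Theorem 2.** There is an absolute constant $C$ such that, for all $n,m\ge1$, $\kappa\ge2$ and $\rho\in(0,1)$, some deterministic causal controller ensures $|u(k)|\le\kappa|x(k)|$ and

$$
|x(k)|\le\Gamma\Big(2^{-k/(8\tau)}|x(0)|+\sup_t|v(t)|\Big),\qquad \log_2\Gamma\le(\kappa\tau)^{Cd}. \tag{14}
$$

This holds for every $(\kappa,\rho)$-stabilizable polytope, scheduling sequence, initial state and bounded disturbance.

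**Proof.** Set

$$
\lambda=\kappa^{-1/(2\tau)},\qquad\epsilon=\frac1{16\kappa^3\tau},\qquad h=4\tau .
$$

We have $\rho\le\lambda^2$, $\lambda\ge1/\kappa$ and $1-\lambda\ge1/(4\tau)$. Hence

$$
\lambda-\rho\ge4\kappa^2\epsilon,\qquad\kappa\lambda^h\le\tfrac12 . \tag{15}
$$

Let $(K_*,P_*)$ be the unknown pair from Definition 1. Every transition satisfies

$$
|x^+|_{P_*}\le\rho|x|_{P_*}+\kappa^2|u-K_*x|+\kappa|v|. \tag{16}
$$

Divide time into *episodes* of $h$ steps and *cycles* of $M$ episodes, where $M$ is chosen below. The controller restarts at the beginning of each cycle. An episode *fails* if the final state has more than half the norm of its first state. A cycle is *regular* if $|v|\le\epsilon|x|$ at all its steps.

We give two rules, each with a bound on the number $F$ of failures in a regular cycle. At $x=0$, both rules apply $u=0$ and skip the update for that step.

*Step 1: a rule for $d=n+m$.* For a pair $(K,P)$ satisfying (3), let

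$$
\varphi_{K,P}(x,u,y)=|y|_P-\rho|x|_P-\kappa^2|u-Kx| .
$$

Keep a list of samples, initially empty. Select a pair satisfying (3) with $\varphi_{K,P}\le\kappa\epsilon$ on the list, or $(0,I)$ if there is none. Apply $u=Kx$. Whenever $|x^+|_P>\lambda|x|_P$, append $(x,u,x^+)/|x|$ to the list and select again.

In a regular cycle, $(K_*,P_*)$ is always eligible by (16). For the current pair, a newly appended sample has $\varphi_{K,P}>4\kappa^2\epsilon$ by (15). All earlier samples have $\varphi_{K,P}\le\kappa\epsilon$. The function $\varphi_{K,P}$ is $2\kappa^3$-Lipschitz, so the listed samples are $(\epsilon/\kappa)$-separated. They lie in the ball of radius $2\kappa^3$ in $\mathbb R^{2n+m}$.

By (15), an episode in which nothing is appended does not fail. Lemma 1(c) therefore gives

$$
F\le(1+4\kappa^4/\epsilon)^{2n+m}. \tag{17}
$$

*Step 2: a rule for $d=m\tau$.* By Lemma 1(c), the ball of radius $\kappa$ in $\mathbb R^m$ contains an $\epsilon$-net with $S\le(1+2\kappa/\epsilon)^m$ points. At a state $x\ne0$, a matrix $K$ *votes* for the net point nearest to $Kx/|x|$. Ties are broken in a fixed order.

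Let $\mu$ be the law of an $m\times n$ matrix with independent centered Gaussian entries of standard deviation

$$
\sigma=\frac{\epsilon}{\sqrt m+\sqrt{2\ln(2Mh)}} .
$$

Keep a set $\mathcal V$ of matrices, initially $\mathbb R^{m\times n}$, and proceed as follows.

- At the start of an episode, set $\mathcal C=\mathcal V$.
- At each step, choose a net point $\nu$ whose voters in $\mathcal C$ have the largest $\mu$-measure. Apply $u=|x|\nu$, and replace $\mathcal C$ by these voters.
- If the episode fails, remove the final set $\mathcal C$ from $\mathcal V$.

Each failure multiplies $\mu(\mathcal V)$ by at most $1-S^{-h}$.

Fix the trajectory of a regular cycle. Let $\mathcal G$ be the set of matrices $Z$ with $|Zx|\le\epsilon|x|$ at all its $Mh$ steps. Lemma 1(d) and a union bound give $\mu(\mathcal G)\ge1/2$. Since $\mathcal G=-\mathcal G$,

$$
\mu(K_*+\mathcal G)=e^{-\|K_*\|_F^2/(2\sigma^2)}\int_{\mathcal G}\cosh\frac{\operatorname{tr}(K_*^\top Z)}{\sigma^2}\,d\mu(Z)\ge\tfrac12e^{-m\kappa^2/(2\sigma^2)} .
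$$

A matrix in $K_*+\mathcal G$ always votes for a point within $3\epsilon$ of $K_*x/|x|$. Suppose that such a matrix belongs to the final set $\mathcal C$ of an episode. Then (15) and (16) give $|x^+|_{P_*}\le\lambda|x|_{P_*}$ throughout that episode, so it does not fail. Hence $K_*+\mathcal G\subseteq\mathcal V$ during the whole cycle, and

$$
F\le S^h\Big(1+\frac{m\kappa^2}{2\sigma^2}\Big). \tag{18}
$$

*Step 3: the closed loop.* Use the rule that corresponds to the minimum in (4). By (17) and (18),

$$
F\le(\kappa\tau)^{C_1d}(1+\ln M)
$$

for an absolute constant $C_1$. Take $M=\lceil(\kappa\tau)^{C_2d}\rceil$ with a sufficiently large absolute constant $C_2$. Then

$$
M\ge2F(1+3h\log_2\kappa).
$$

Both rules satisfy $|u|\le\kappa|x|$, so each step of a regular cycle increases $|x|$ by a factor of at most $\kappa^3$. The whole cycle therefore multiplies $|x|$ by at most

$$
\kappa^{3hF}2^{-(M-F)}\le2^{-M/2}.
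$$

Let $\bar v=\sup_t|v(t)|$ and $G=\kappa^{3Mh}$. At any step, $|x^+|+\bar v\le\kappa^3(|x|+\bar v)$. A cycle that is not regular contains a state with $|x|<\bar v/\epsilon$, so it ends with $|x|\le2G\bar v/\epsilon$. By induction, cycle $j\ge0$ starts with

$$
|x|\le2^{-jM/2}|x(0)|+2G\bar v/\epsilon .
$$

Within a cycle, $|x|+\bar v$ grows by a factor of at most $G$. Since $2^{M/2}\le G$, we obtain (14) with $\Gamma=3G^2/\epsilon$. ∎

**Remark 3.** Consider constraints $c_ix+d_iu\le1$, with row vectors $c_i,d_i$. They hold at all times if $(|c_i|+\kappa|d_i|)\,\Gamma\,(|x(0)|+\bar v)\le1$ for every $i$. Theorem 2 also covers $(\kappa,\rho)$-stabilizable Lur'e systems in which $A,B,E,H$ are all unknown and the nonlinearity is not measured. It is an existence result, and neither rule is claimed to be computationally efficient.

**Remark 4.** The bound for a search over a grid of gains has an exponent of order $mn$, which Theorem 2 reduces to $d$. If $m$ and $\tau$ are bounded, then $\log\Gamma$ is polynomial in $\kappa$ and independent of $n$. The settling time in Theorem 1 must therefore grow with $n$. For the parameters of that theorem, the logarithm of the best overshoot over two-vertex, single-input plants lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

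## 5. A matching lower bound for general polytopes

The effective dimension in Theorem 2 cannot be reduced by more than a constant factor.

**Theorem 3.** For all $n,m\ge1$, $\rho\in(0,1)$ and $\kappa\ge2^{36}$,

$$
\kappa^{d/32}\le\log_2\Gamma^*(n,m,\kappa,\rho)\le(\kappa\tau)^{Cd}.
$$

In particular, if $\tau$ is bounded by a fixed power of $\kappa$, then

$$
\log\log\Gamma^*=\Theta\big(\min\{n+m,m\tau\}\log\kappa\big).
$$

**Proof.** The upper bound is Theorem 2. For the lower bound, put

$$
L=1+\min\Big\{\Big\lfloor\frac{n-1}{m+2}\Big\rfloor,\ \Big\lfloor\frac{\ln\kappa}{8\ln(1/\rho)}\Big\rfloor\Big\},\qquad D=mL .
$$

Then $\rho^{L-1}\ge\kappa^{-1/8}$. If the first term attains the minimum, then $D\ge\max\{m,n/3\}\ge(n+m)/4$. Otherwise $8L\ge\tau$. In both cases $D\ge d/8$.

*Step 1: the polytopes.* The state consists of $p\in\mathbb R^{2L-1}$, vectors $q_1,\dots,q_{L-1}\in\mathbb R^m$, and the remaining coordinates $y$, if any. Write $q_0=u$. For $c=(c_1,\dots,c_L)\in\mathbb R^D$ with $c_j\in\mathbb R^m$, define

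$$
(T_cp)_i=\sum_{j=1}^Lc_jp_{i+j},\qquad e_i=q_i-(T_cp)_i\qquad(0\le i\le L-1).
$$

Fix a polytope $\mathcal B\subset\mathbb R^D$ that contains the centered ball of radius $\sqrt\kappa$ and lies in the one of radius $2\sqrt\kappa$. Let $\Omega_c$ be the convex hull of the following linear maps:

- The *shift*: $p^+=(0,p_1,\dots,p_{2L-2})$, $q_i^+=q_{i-1}$ for $1\le i\le L-1$, and $y^+=0$.
- The *resets*: $p_1^+=b^\top e$ with $b\in\mathcal B$, and all other coordinates zero.

We claim that $\Omega_c$ is $(\kappa,\rho)$-stabilizable whenever $\|T_c\|\le2$. Its elements then have norm at most $6\sqrt\kappa\le\kappa$. The gain $Kx=(T_cp)_0$ has norm at most $2$ and gives $e_0=0$. Consider

$$
V=\sum_{i=1}^{2L-1}\rho^{2(i-1)}p_i^2+4\kappa^{5/4}\sum_{i=1}^{L-1}\rho^{2(i-1)}|e_i|^2+|y|^2 .
$$

Under the shift, $e_i^+=e_{i-1}$ for $i\ge1$, so $V^+\le\rho^2V$. Under a reset,

$$
V^+=(b^\top e)^2\le4\kappa\sum_{i\ge1}|e_i|^2\le\rho^2V,
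$$

because $\rho^{2i}\ge\kappa^{-1/4}$ for $i\le L-1$.

The weights in $V$ lie between $\kappa^{-1/2}$ and $4\kappa^{5/4}$. The change of coordinates and its inverse have norm at most $3$. So the matrix of $V$ has condition number at most $324\,\kappa^{7/4}\le\kappa^2$, which proves the claim.

*Step 2: many $c$ are admissible.* Let $c$ be centered Gaussian with covariance $I/D$. For each input coordinate $a$ and each $2L$-th root of unity $\omega$, consider the real and imaginary parts of $\sum_jc_{j,a}\omega^j$. These $4D$ Gaussian variables have variance at most $1/m$. By Lemma 1(e), they all have modulus at most $m^{-1/2}$ with probability at least $16^{-D}$.

The rows of $T_c$ that belong to coordinate $a$ form a submatrix of a circulant matrix of order $2L$. On the above event, this circulant matrix has norm at most $\sqrt{2/m}$. Summing the squares over $a$ gives $\|T_c\|^2\le2$. Thus

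$$
\Pr(\|T_c\|\le2)\ge16^{-D}. \tag{19}
$$

The density of $c$ is at most $(D/(2\pi))^{D/2}$, and the unit ball has volume at most $(2\pi e/D)^{D/2}$. Any ball of radius $\delta$ therefore has probability at most $(2\delta)^D$.

*Step 3: the trajectory.* Fix a controller, and let $x(0)$ be the first unit vector. Feed the controller the following state sequence. In period $j=0,1,\dots$, apply the shift $L-1$ times, and in the next step set the state to $2^{j+1}x(0)$. The resulting input blocks

$$
U_j=\big(u(jL),\dots,u(jL+L-1)\big)
$$

do not depend on $c$.

At the last step of period $j$, the only nonzero entry of $p$ is $p_L=2^j$. Hence $|e|=|U_j-2^jc|$. If

$$
|c-2^{-j}U_j|\ge2/\sqrt\kappa, \tag{20}
$$

then $b=2^{j+1}e/|e|^2$ belongs to $\mathcal B$. The corresponding reset produces exactly the prescribed next state.

Let $J=\lceil\kappa^{D/4}\rceil$. The probability that (20) fails for some $j<J$ is at most

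$$
J\,(4/\sqrt\kappa)^D\le2\,(4\kappa^{-1/4})^D\le2\cdot128^{-D}<16^{-D}.
$$

By (19), some $c$ with $\|T_c\|\le2$ satisfies (20) for all $j<J$. The first $J$ periods then form a trajectory of $\Omega_c$, and $|x(JL)|=2^J$. Therefore $\log_2\Gamma^*\ge J\ge\kappa^{d/32}$. ∎

**Remark 5.** The polytope $\mathcal B$ may have exponentially many vertices, and the plant chooses among them without being observed. Theorem 1 has no such freedom, since its uncertainty is a single scalar.

## 6. Numerical example

We evaluate the bounds of Theorem 1; no simulation is involved. Let $L=200$, so that $n=604$ and $e^{L/8}\approx7.2\cdot10^{10}$. The designer knows the entire family of plants and lacks only the 200 signs in $s$.

With vertex data, 604 samples identify the plant. The gain $K_s$ then steers $x(0)=E$ to the origin in 402 steps, with $\|x\|_\infty\le1$ and $|u|\le1$.

Without vertex data, allow $T_0=10^8$ freely chosen experiments and $T_1=10^6$ closed-loop steps. For every scheme, there is a plant in the family on which, with probability above $0.998$, the data remain uninformative and

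$$
\|x(T_1)\|_\infty\ge(3/2)^{4950}>10^{871}.
$$

## 7. Conclusions and Outlook

Under arbitrary unmeasured scheduling, vertex data cannot in general be replaced by polynomially many unlabeled samples. The same holds, for deterministic schemes, for knowledge of the input of a sector nonlinearity. Two vertices, one input and one unknown row suffice to force a doubly exponential transient. Stabilization itself remains possible. For general polytopes with large $\kappa$ and polynomially bounded $\tau$, we determined the iterated logarithm of the best deterministic overshoot up to a constant factor.

For two vertices, a factor $\log n$ remains between the bounds on the iterated logarithm. Our lower bounds also do not cover slowly varying scheduling, slope-restricted nonlinearities, or randomized controllers facing exogenous scheduling. Restrictions of this kind are natural candidates for replacing vertex data in a tractable design.
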